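# Sequential Information Design: The Optimal Regret Frontier, Round by Round

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender repeatedly recommends actions to a farsighted receiver in a decision tree whose chance probabilities are unknown, and sees only the path that is played. Bernasconi et al. (2022) determined the optimal exponents in the trade-off between the two agents' regrets when the sender's regret is $T^\alpha$ with $\alpha\le 2/3$. They conjectured the rest of the frontier, and asked whether one can explore using only approximately persuasive schemes. We prove the conjecture and answer the question affirmatively.

Let $D$ be the number of chance sequences at which play can end. For every $N\le T$, our polynomial-time algorithm has, with probability $1-\delta$, sender's regret $O(N+\sqrt{DT\log(D/\delta)})$ and receiver's regret $O(T\sqrt{D\log(D/\delta)/N})$. These bounds involve no other parameter of the tree and no $\log T$ factor. They are sums of guarantees that hold for *each scheme played*.

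We prove lower bounds that match both up to universal constants when $\delta\le 1/D$. For long horizons, the $\log D$ in the trade-off is necessary even at constant confidence.

## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), a *sender* steers a *receiver* by choosing what to reveal. Bernasconi et al. (2022) introduced a learning version of this problem. The receiver faces a *sequential decision making* (SDM) problem on a tree, and the sender does not know the probabilities of its random events. Two quantities measure performance. The sender's regret $R_T$ compares with the best persuasive signaling scheme. The receiver's regret $V_T$ adds up what the receiver could gain by disobeying.

With *bandit feedback*, the two quantities conflict. Whether a scheme is persuasive depends on the branches that it does not recommend, and visiting those branches is costly for the sender. Let $\mathcal Z$ be the set of leaves and $\Sigma_c$ the set of chance sequences. By exploring uniformly for $N$ rounds, Bernasconi et al. obtain

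$$
R_T=\tilde O\big(N+\sqrt{|\Sigma_c|T}\big),\qquad V_T=\tilde O\big(N+T|\mathcal Z|\sqrt{|\Sigma_c|/N}\big).
$$

They also show that $R_T=o(T^\alpha)$ and $V_T=o(T^{1-\alpha/2})$ are incompatible.

Three issues remain. The upper bound on $V_T$ never drops below $T^{2/3}$, and they conjecture that this can be repaired. The exploratory schemes may be far from persuasive, and they ask whether this can be avoided. Finally, the lower bound does not address the size of the tree.

**Original contributions.** We address all three issues. Let $D\le\min\{|\Sigma_c|,|\mathcal Z|\}$ be the number of chance sequences at which play can end. Our main result (Theorem 2) is a polynomial-time algorithm with a parameter $p=N/T$. With high probability, the scheme that it plays at *every* round $t$ loses $\tilde O(p+\sqrt{D/t})$ for the sender and is $\tilde O(\sqrt{D/(pt)})$-persuasive. Summing over rounds gives

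$$
R_T=O\big(N+\sqrt{DT\log(D/\delta)}\big),\qquad V_T=O\big(T\sqrt{D\log(D/\delta)/N}\big).
$$

Thus the additive $N$ and the factor $|\mathcal Z|$ disappear from $V_T$, as do all $\log T$ factors. For a fixed tree and confidence, we obtain $O(T^\alpha)$ and $O(T^{1-\alpha/2})$ for all $\alpha\in[1/2,1]$.

We then prove lower bounds in terms of $T$, $D$ and $\delta$ (Theorem 3). They determine the minimax frontier up to universal constants when $\delta\le1/D$. For every $\delta\le 1/4$, they do so when the sender's allowance also lies between $D^3\log(D/\delta)$ and $T/4$. In the remaining cases we leave a gap of at most $O(\sqrt{\log D})$. Along the way, we improve both full-feedback regrets to $O(\sqrt{T(D+\log(1/\delta))})$ (Theorem 1).

The main idea is that a nearly optimal way of disobeying a scheme is itself a nearly persuasive scheme. Exploring the nearly persuasive schemes therefore reveals the value of every deviation that matters.

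**Related works.** The model is that of Bernasconi et al. (2022), which extends the one-shot problem of Zu et al. (2021). Gan et al. (2023) obtain $\tilde O(T^{2/3})$ regret for both parties in a Markovian model with a farsighted agent.

Bacchiocchi et al. (2024) give cumulative bounds $\tilde O(T^\alpha)$ and $\tilde O(T^{1-\alpha/2})$, for $\alpha\in[1/2,1]$, in Markov persuasion processes. They already restrict exploration by relaxed persuasiveness constraints. However, their receivers are *myopic*, so a deviation changes one immediate reward. Here a deviation is a whole contingent plan under imperfect information.

Guarantees for every policy played were formalized by Liu et al. (2024) for unconstrained problems. Müller et al. (2024) and Tran et al. (2026) prove last-iterate guarantees in constrained MDPs. There, unlike here, playing a policy suffices to estimate its feasibility.

We borrow several tools. Lemma 1 is a form of the revelation principle, and Lemma 3 is in the spirit of the linear programs of Zhang and Sandholm (2022). Our selection rule is a log-barrier design (Kiefer and Wolfowitz, 1960). Balancing coverage against estimated regret, by induction over epochs, comes from contextual bandits (Agarwal et al., 2014; Simchi-Levi and Xu, 2022). The additional difficulty here is that the feasible set is being learned and contains schemes that beat the benchmark. Our $\log D$ lower bound reflects the cost of reading many noisy bits (Feige et al., 1994).

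## 2 Preliminaries

### 2.1 Persuasion in sequential decision making problems

An SDM problem is a finite tree with decision nodes, chance nodes, and a set $\mathcal Z$ of leaves. The distributions at the chance nodes form the *prior*. Decision nodes are partitioned into *infosets*, and the nodes of an infoset $I$ share an action set $A(I)$. The receiver has perfect recall: all nodes of $I$ are preceded by the same list of infoset–action pairs. The utilities of the receiver and the sender are $u,f:\mathcal Z\to[0,1]$, respectively.

The sender sees the current node. A *signaling scheme* assigns to each decision node a distribution over recommended actions. The receiver sees the infoset and the recommendation, and gets no further recommendations after disobeying.

### 2.2 The sequence-form representation

For a node $h$, let $\sigma_r(h)$, $\sigma_s(h)$ and $\sigma_c(h)$ be, respectively, the last infoset–action pair, decision node–action pair, and chance node–outcome pair on the path to $h$. Each is $\varnothing$ if there is no such pair. The sets of these *sequences* are $\Sigma_r,\Sigma_s,\Sigma_c$, and $\preceq$ denotes precedence in the tree.

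A scheme is represented by the vector $\phi\in[0,1]^{\Sigma_s}$ of products of recommendation probabilities along each sequence. These vectors form the polytope $\Phi$ defined by $\phi[\varnothing]=1$ and $\phi[\sigma_s(h)]=\sum_a\phi[(h,a)]$ for all decision nodes $h$. It is the convex hull of the deterministic schemes, and each $\phi\in\Phi$ is determined by its leaf weights $\phi[\sigma_s(z)]$. The prior is represented in the same way by $\mu^\star\in[0,1]^{\Sigma_c}$.

We define

$$
S:=\{\sigma_c(z):z\in\mathcal Z\},\qquad D:=|S|,\qquad x_\phi[\sigma]:=\sum_{z:\,\sigma_c(z)=\sigma}\phi[\sigma_s(z)]\quad(\sigma\in S).
$$

Obedient play ends with chance sequence $\sigma$ with probability $x_\phi[\sigma]\mu^\star[\sigma]$. Hence

$$
\sum_{\sigma\in S}x_\phi[\sigma]\mu^\star[\sigma]=1. \tag{1}
$$

This holds for every prior, and choosing one with $\mu^\star[\sigma]=1$ shows that $x_\phi[\sigma]\le1$. We call $\phi$ *positive* if $x_\phi[\sigma]>0$ for all $\sigma\in S$. The *uniform* scheme, which recommends uniformly at every node, is positive.

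For any $\mu\in[0,1]^S$, not necessarily a prior, let

$$
U(\phi,\mu):=\sum_{z}\mu[\sigma_c(z)]\phi[\sigma_s(z)]u(z),\qquad F(\phi,\mu):=\sum_{z}\mu[\sigma_c(z)]\phi[\sigma_s(z)]f(z).
$$

Throughout, we omit the argument $\mu$ when it is $\mu^\star$. Both $|U(\phi,\mu)-U(\phi)|$ and $|F(\phi,\mu)-F(\phi)|$ are at most

$$
e(\phi,\mu):=\sum_{\sigma\in S}x_\phi[\sigma]\,\big|\mu[\sigma]-\mu^\star[\sigma]\big|.
$$

## 3 The learning problem

The sender knows the tree and the utilities, but not $\mu^\star$. At each round $t\in[T]$, the sender chooses $\phi_t\in\Phi$, the chance outcomes are drawn afresh, and the receiver obeys. With *bandit feedback*, the sender observes the leaf $z_t$ that is reached. With *full feedback*, the sender observes the outcomes of all chance nodes, as a deterministic sequence-form prior $y_t$ with mean $\mu^\star$.

Let $g(\phi)$ be the most that the receiver can gain by disobeying $\phi$ (Definition 2 below). Let $\phi^\star$ maximize $F$ subject to $g=0$, and put $F^\star:=F(\phi^\star)$. The two regrets are

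$$
R_T:=\sum_{t\in[T]}\big(F^\star-F(\phi_t)\big),\qquad V_T:=\sum_{t\in[T]}g(\phi_t).
$$

No algorithm keeps $g(\phi_t)=0$ at all rounds with high probability (Bernasconi et al., 2022). Our aim is to make each term of both sums small.

## 4 On the structure of persuasive signaling schemes

The proofs for this and the following sections are in the appendices.

### 4.1 Deviations are signaling schemes

**Definition 1 (Deviation policy).** A *deviation policy* (DP) is a pair $d=(W,\rho)$. Here $W\subseteq\Sigma_r\setminus\{\varnothing\}$ is a set of pairwise incomparable sequences. For each $\sigma=(I,a)\in W$, $\rho_\sigma$ is a pure sequence-form strategy of the receiver from $I$ onward. The policy obeys until $a$ is recommended at $I$ for some $\sigma=(I,a)\in W$, and then plays $\rho_\sigma$.

Let $\mathcal Z(I)$ be the set of leaves below $I$, and let $h_I(z)$ be the node of $I$ above $z\in\mathcal Z(I)$. Fix the chance outcomes on the path to a leaf $z$. The probability that $d$, facing $\phi$, takes all the actions on that path is

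$$
(d\phi)[\sigma_s(z)]:=\phi[\sigma_s(z)]\,\mathbf 1\{\nexists\,\sigma\in W:\sigma\preceq\sigma_r(z)\}+\sum_{\substack{\sigma=(I,a)\in W\\ z\in\mathcal Z(I)}}\phi[(h_I(z),a)]\,\rho_\sigma[\sigma_r(z)]. \tag{2}
$$

Thus the expected utility of $d$ is $U(d\phi)$.

**Definition 2 (Persuasiveness).** Let $B(\phi,\mu):=\max_dU(d\phi,\mu)$ and $g(\phi,\mu):=B(\phi,\mu)-U(\phi,\mu)$. The set of *$\epsilon$-persuasive* schemes is $\Phi_\epsilon:=\{\phi\in\Phi:g(\phi)\le\epsilon\}$.

By linearity, randomized continuation strategies would not change $B$, so this agrees with the definition of Bernasconi et al. The function $g$ is convex, and $g(\phi)\in[0,1]$.

The next lemma says that the sender can imitate any deviation, and that deviating twice is no more powerful than deviating once.

**Lemma 1.** *For every DP $d$, Equation (2) defines a linear map from $\Phi$ to $\Phi$. For all DPs $d,d'$, there is a DP $d''$ such that $d'(d\phi)=d''\phi$ for all $\phi\in\Phi$. Consequently,*

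$$
g(d\phi)\le B(\phi)-U(d\phi). \tag{3}
$$

In particular, every maximizer of $U$ over $\Phi$ is persuasive, so $\phi^\star$ exists. Inequality (3) also has a statistical consequence. An estimate that is accurate only near the persuasive set still gives the best-response value against *every* scheme.

**Lemma 2.** *Suppose that $e(\psi,\mu)\le(\epsilon+g(\psi))/5$ for all $\psi\in\Phi$. Then, for all $\phi\in\Phi$,*

$$
|B(\phi,\mu)-B(\phi)|\le\frac\epsilon5,\qquad |g(\phi,\mu)-g(\phi)|\le\frac{2\epsilon+g(\phi)}5 .
$$

### 4.2 An exact polytopal description

Bernasconi et al. optimize over an inner approximation of $\Phi_\epsilon$, which costs a factor $|\Sigma_r|$. An optimal-stopping recursion describes the set exactly.

**Lemma 3.** *For every $\mu\in[0,1]^S$ and $\epsilon\ge0$, the set $\{\phi\in\Phi:g(\phi,\mu)\le\epsilon\}$ is the projection of an explicit polytope with polynomially many variables and constraints.*

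## 5 Learning with full feedback

Both of our algorithms work in epochs. Epoch $k\ge0$ consists of the rounds $n_k\le t<2n_k$, where $n_k:=2^k$, and uses a single scheme. We consider only epochs with $n_k\le T$. The lengths of the completed epochs sum to at most $T$.

With full feedback, play any scheme in epoch $0$. After epoch $k$, let $\hat\mu_{k+1}$ be the average of its observations $y_t$, and let

$$
\xi_k:=\sqrt{D/n_k}+\sqrt{2\log\big(T/(n_k\delta)\big)/n_k}.
$$

In epoch $k+1$, maximize $F(\cdot,\hat\mu_{k+1})$ subject to $g(\cdot,\hat\mu_{k+1})\le2\xi_k$. By Lemma 3, this is a linear program.

**Theorem 1.** *With probability at least $1-\delta$, this algorithm has $R_T,V_T=O\big(\sqrt{T(D+\log(1/\delta))}\big)$.*

The previous bounds were $\tilde O(|\mathcal Z|\sqrt T)$ and $\tilde O(|\Sigma_r||\mathcal Z|\sqrt T)$, respectively.

## 6 Learning with bandit feedback

The algorithm takes as input $p\in(0,1]$, the order of the loss per round that the sender accepts. Its parameters are

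$$
L_k:=\log\frac{2DT}{n_k\delta},\quad \kappa_k:=\frac{DL_k}{n_k},\quad \beta_k:=200\sqrt{\kappa_k},\quad p_k:=\max\{p,\beta_k\},\quad \epsilon_k:=\frac{\beta_k}{\sqrt{p_k}}.
$$

Let $k_0$ be the first epoch with $\beta_k\le1$, or $\infty$ if there is none. We have $\beta_0>1$, $\beta_k/2\le\beta_{k+1}\le\beta_k$, and $\epsilon_k=\min\{\beta_k/\sqrt p,\sqrt{\beta_k}\}$. It follows that, for $k\ge k_0$,

$$
\beta_k\le p_k\le1,\quad \beta_k^2\le p_k\epsilon_k^2,\quad p_{k+1}\ge\frac{p_k}2,\quad \frac{\epsilon_k}2\le\epsilon_{k+1}\le\epsilon_k\le1,\quad p_{k_0},\epsilon_{k_0}>\frac12. \tag{4}
$$

> **Algorithm 1 (Bandit feedback).** Play the uniform scheme before epoch $k_0$. Set $K_{k_0}:=\Phi$ and $\hat\mu_{k_0}:=0$. In each epoch $k\ge k_0$:
>
> **Select.** If $K_k$ contains no positive scheme, let $\phi^k$ be uniform. Otherwise, find a positive $\phi^k\in K_k$ such that
> $$
> F(\psi,\hat\mu_k)-F(\phi^k,\hat\mu_k)+\frac{p_k}{D}\sum_{\sigma\in S}\frac{x_\psi[\sigma]}{x_{\phi^k}[\sigma]}\le2p_k\qquad\text{for all }\psi\in K_k. \tag{5}
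> $$
> Play $\phi^k$ throughout the epoch.
>
> **Update.** Let $X_k[\sigma]$ count the rounds of the epoch with $\sigma_c(z_t)=\sigma$. Set
> $$
> \hat\mu_{k+1}[\sigma]:=\min\Big\{1,\frac{X_k[\sigma]}{n_k\,x_{\phi^k}[\sigma]}\Big\},\qquad K_{k+1}:=\{\phi\in K_k:g(\phi,\hat\mu_{k+1})\le2\epsilon_{k+1}\}.
> $$

Condition (5) is an approximate optimality condition for maximizing $F(\phi,\hat\mu_k)+\frac{p_k}D\sum_\sigma\log x_\phi[\sigma]$ over $K_k$. The logarithmic term makes the scheme explore, and it does so without leaving $K_k$.

**Lemma 4.** *If $K_k$ contains a positive scheme, then a positive solution of (5) exists. The selection step takes time polynomial in $T$ and in the size of the instance.*

To keep all data rational, one may round $p_k$ and $\epsilon_k$ up to powers of two. This preserves (4), which is all that the induction below needs, and costs a factor of two in the bounds.

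### 6.1 Controlling the receiver's regret

We measure how poorly epoch $k$ covers a scheme $\psi$ by the nonnegative linear function

$$
w_k(\psi):=\frac{L_k}{n_k}\sum_{\sigma\in S}\frac{x_\psi[\sigma]}{x_{\phi^k}[\sigma]}.
$$

**Lemma 5.** *With probability at least $1-\delta$, every completed epoch $k\ge k_0$ satisfies*

$$
e(\psi,\hat\mu_{k+1})\le\sqrt{2w_k(\psi)}+w_k(\psi)\qquad\text{for all }\psi\in\Phi.
$$

We call this event $\mathcal E$. The analysis maintains two invariants. The first says that $K_k$ has the right size:

$$
\Phi_{\epsilon_k}\subseteq K_k\subseteq\Phi_{4\epsilon_k}. \tag{I$_k$}
$$

Under (I$_k$), the *surplus* $s_k:=\max_{K_k}F-F^\star$ is nonnegative. Define

$$
\Gamma_k(\psi):=p_k+2s_k+F^\star-F(\psi)=p_k+s_k+\big(\max\nolimits_{K_k}F-F(\psi)\big).
$$

On $K_k$, we have $p_k+s_k\le\Gamma_k\le3$. The second invariant says that all of $K_k$ is covered, and that schemes which are good for the sender are covered better:

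$$
w_k(\psi)\le\frac{3\kappa_k}{p_k}\,\Gamma_k(\psi)\qquad\text{for all }\psi\in K_k. \tag{II$_k$}
$$

By convexity, coverage of $K_k$ extends to any scheme $\psi$, at a cost that grows linearly in $g(\psi)$. Lemma 2 tolerates an error of this form.

**Lemma 6.** *On $\mathcal E$, (I$_k$) and (II$_k$) imply (I$_{k+1}$).*

### 6.2 Controlling the sender's regret

When the feasible set shrinks, the sender's best scheme can move to a region that the last epoch covered poorly. The resulting error scales with $s_k$, which may be much larger than $p_k$. However, convexity gives $s_{k+1}\ge s_k/8$, and this remaining surplus pays for the error. No strict feasibility assumption is needed.

**Lemma 7.** *On $\mathcal E$, (I$_k$) and (II$_k$) imply (II$_{k+1}$) and $F^\star-F(\phi^{k+1})\le4p_{k+1}$.*

Induction now gives our main result.

**Theorem 2.** *Let $\delta\in(0,1)$, $N\in(0,T]$, $p=N/T$, and $\kappa(t):=\frac Dt\log\frac{2DT}{t\delta}$. With probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for all $t\in[T]$,*

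$$
F^\star-F(\phi_t)\le4p+1600\sqrt{\kappa(t)},\qquad g(\phi_t)\le1600\sqrt{\kappa(t)/p}.
$$

*On the same event,*

$$
R_T\le4N+3200\sqrt{DT\log\frac{15D}\delta},\qquad V_T\le3200\,T\sqrt{\frac DN\log\frac{15D}\delta}.
$$

*The algorithm runs in polynomial time and changes its scheme at most $\log_2T$ times.*

Taking $N=T^\alpha$ proves the conjecture of Bernasconi et al. We have not optimized the constants.

**Remark (Unknown horizon).** Fix $\alpha\in[1/2,1]$, and use $L_k=\log(2D(k+4)^2/\delta)$ and $p_k=\max\{n_k^{\alpha-1},\beta_k\}$ instead. Then $\sum_k2De^{-L_k}\le\delta$ and $1\le L_{k+1}/L_k\le\sqrt2$, so Lemma 5 and (4) still hold. The same induction gives $F^\star-F(\phi_t)=\tilde O(t^{\alpha-1}+\sqrt{D/t})$ and $g(\phi_t)=\tilde O(\sqrt D\,t^{-\alpha/2})$ for all $t\ge1$.

### 6.3 The minimax frontier

Fix $D$, $T$ and $\delta$. Call a pair $(R,V)$ *attainable* if, for every tree with $|S|\le D$ and all utilities, some bandit-feedback algorithm has the following guarantee: under every prior, $R_T\le R$ and $V_T\le V$ hold with probability at least $1-\delta$.

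**Theorem 3.** *There is a universal constant $c>0$ such that, for $D\ge4$ and $\delta\le1/4$, every attainable pair satisfies:*

*(a) $R\ge c\min\{T,\sqrt{DT\log(1/\delta)}\}$;*

*(b) $V\ge cT\min\big\{1,\sqrt{D\log(1/\delta)/\min\{R,T\}}\big\}$;*

*(c) if $R\le T/4$, then $V\ge cT\min\big\{1/D,\sqrt{D\log(D/\delta)/R}\big\}$.*

Part (a) is the usual bandit bound. Part (b) extends the two-action construction of Bernasconi et al. Part (c) needs a different instance, in which a sender who is persuasive and nearly optimal must learn *every* unknown probability.

**Corollary 1.** *Let $D\ge4$, $\delta\le1/4$, $\ell:=\log(D/\delta)$, and $C_0\sqrt{DT\ell}\le R\le T$, where $C_0$ is a large universal constant. Suppose that $\delta\le1/D$ or that $D^3\ell\le R\le T/4$. Then the infimum of the $V$ for which $(R,V)$ is attainable is*

$$
\Theta\big(T\sqrt{D\ell/R}\big).
$$

*If neither condition holds, this expression is correct within a factor $O(\sqrt{\log D})$.*

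For $\delta\le1/D$, part (a) shows that the threshold on $R$ is also optimal up to a constant. The lower bounds concern the worst tree with a given $D$, and particular trees can be easier.

## A Proofs omitted from Section 4

**Proof of Lemma 1.** Let $\pi$ be a deterministic scheme. When $d$ faces $\pi$, its action at a reached node is determined by that node. The deterministic scheme that recommends these actions has the leaf weights (2), so $d\pi\in\Phi$. Since (2) is linear and $\Phi$ is the convex hull of the deterministic schemes, $d$ maps $\Phi$ into $\Phi$.

Let $d=(W,\rho)$ and $d'=(W',\rho')$. Consider a receiver who passes each recommendation to $d$, passes the action chosen by $d$ to $d'$ as a recommendation, and plays the action chosen by $d'$. Once $d'$ deviates, $d$ is no longer consulted. Until then, the path played is the one generated by $d$. Hence, against a deterministic $\pi$, the policy $d'$ receives exactly the recommendations of $d\pi$, and the play is that of $d'(d\pi)$.

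This receiver obeys until the first recommendation $\sigma\in W\cup W'$, and then continues as follows.

- If $\sigma\notin W$, they play $\rho'_\sigma$.
- If $\sigma\in W$, they play $\rho_\sigma$ until it prescribes an action $b$ at an infoset $J$ (possibly the current one) with $(J,b)\in W'$. From $J$ onward, they play $\rho'_{(J,b)}$.

Neither continuation uses later recommendations, so each is a pure strategy by perfect recall. The receiver is therefore a DP $d''$, whose deviation points are the minimal elements of $W\cup W'$. It does not depend on $\pi$, and linearity extends $d''\pi=d'(d\pi)$ to $\Phi$. Thus $B(d\phi)\le B(\phi)$, which is (3). ∎

**Proof of Lemma 2.** For every DP $d$, the hypothesis and (3) give

$$
U(d\phi,\mu)\le U(d\phi)+\frac{\epsilon+B(\phi)-U(d\phi)}5\le B(\phi)+\frac\epsilon5 .
$$

If $d$ attains $B(\phi)$, then $g(d\phi)=0$ by (3), so $U(d\phi,\mu)\ge B(\phi)-\epsilon/5$. This proves the first claim. The second follows by adding $|U(\phi,\mu)-U(\phi)|\le(\epsilon+g(\phi))/5$. ∎

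**Proof of Lemma 3.** Put $\bar u(z):=\mu[\sigma_c(z)]u(z)$. For each $\sigma=(I,a)$ and each infoset $J$ equal to or following $I$, introduce a variable $r_{\sigma,J}$ subject to

$$
r_{\sigma,J}\ge\sum_{z:\,\sigma_r(z)=(J,b)}\phi[(h_I(z),a)]\,\bar u(z)+\sum_{J':\,\sigma_r(J')=(J,b)}r_{\sigma,J'}\qquad\text{for all }b\in A(J).
$$

For each $\sigma\in\Sigma_r$, introduce a variable $v_\sigma$ subject to

$$
v_\sigma\ge\sum_{z:\,\sigma_r(z)=\sigma}\phi[\sigma_s(z)]\,\bar u(z)+\sum_{J:\,\sigma_r(J)=\sigma}\ \sum_{b\in A(J)}v_{(J,b)},
$$

and also to $v_\sigma\ge r_{\sigma,I}$ when $\sigma=(I,a)$.

For fixed $\phi$, this system has a coordinatewise least solution, obtained by backward induction. In it, $r_{\sigma,I}$ is the maximum over $\rho_\sigma$ of

$$
\sum_{z\in\mathcal Z(I)}\phi[(h_I(z),a)]\,\rho_\sigma[\sigma_r(z)]\,\bar u(z).
$$

By (2), this is the best contribution to $U(d\phi,\mu)$ of placing $\sigma$ in $W$. The recursion for $v_\sigma$ takes the better of placing $\sigma$ in $W$ and obeying at $\sigma$ while optimizing below it. Therefore the least value of $v_\varnothing$ is $B(\phi,\mu)$. Adding the constraints $\phi\in\Phi$ and $v_\varnothing-U(\phi,\mu)\le\epsilon$ completes the description. ∎

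## B Proofs omitted from Section 5

**Proof of Theorem 1.** Let $E_k:=\max_\psi e(\psi,\hat\mu_{k+1})$. Coordinates with $\mu^\star[\sigma]=0$ are estimated exactly. By Cauchy–Schwarz, (1), and $x_\psi\le1$,

$$
E_k^2\le\sum_{\sigma\in S:\,\mu^\star[\sigma]>0}\frac{(\hat\mu_{k+1}[\sigma]-\mu^\star[\sigma])^2}{\mu^\star[\sigma]}.
$$

Each summand has mean at most $1/n_k$, so $\mathbb E E_k\le\sqrt{D/n_k}$.

By (1) applied to the deterministic priors $y_t$, changing one observation changes $E_k$ by at most $2/n_k$. McDiarmid's inequality gives $\mathbb P(E_k>\xi_k)\le\delta n_k/T$. With probability at least $1-\delta$, we therefore have $E_k\le\xi_k$ for all completed epochs.

On this event, $|g(\cdot,\hat\mu_{k+1})-g|\le2\xi_k$, because $d\phi\in\Phi$ for every DP $d$. Hence $\phi^\star$ is feasible in epoch $k+1$. The scheme chosen there loses at most $2\xi_k$ for the sender and has $g\le4\xi_k$. Both regrets are thus at most $1+8\sum_kn_k\xi_k$.

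If $2^i\le T/n_k<2^{i+1}$, then

$$
n_k\xi_k\le\sqrt{T2^{-i}}\Big(\sqrt D+\sqrt{2(i+1+\log(1/\delta))}\Big).
$$

Summing over $i\ge0$ proves the theorem. ∎

## C Proofs omitted from Section 6

### C.1 The upper bound

**Proof of Lemma 4.** By Lemma 3, linear optimization over $K_k$ takes polynomial time. Maximize each $x_\phi[\sigma]$ over $K_k$. A positive scheme exists if and only if $K_k$ is nonempty and all these maxima are positive. In that case, start from the average of the $D$ maximizers.

We apply the Frank–Wolfe method to

$$
G(\phi):=\frac D{p_k}F(\phi,\hat\mu_k)+\sum_\sigma\log x_\phi[\sigma].
$$

Since $0\le F(\cdot,\hat\mu_k)\le D$, we have $G\le D^2/p_k$. The starting point has polynomial encoding length, so $-G$ is polynomially bounded there.

One linear program tests (5) at the current $\phi$. Suppose that $\psi$ violates it, and put

$$
\Delta:=\frac D{p_k}\big(F(\psi,\hat\mu_k)-F(\phi,\hat\mu_k)\big),\qquad q_\sigma:=\frac{x_\psi[\sigma]}{x_\phi[\sigma]},\qquad Y:=\max\{0,2D-\Delta\}.
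$$

Then $Y\le\sum_\sigma q_\sigma$, $\Delta+Y\ge2D$, and $Y\le H:=3D^2/p_k$.

Move to $(1-\eta)\phi+\eta\psi$, where $\eta:=1/(2H^2)$. We have $1-\eta+\eta q_\sigma\ge(1-\eta)(1+\eta q_\sigma)$ and $\prod_\sigma(1+\eta q_\sigma)\ge1+\eta Y$. Hence $G$ increases by at least

$$
\eta\Delta+D\log(1-\eta)+\log(1+\eta Y)\ \ge\ \eta(\Delta+Y-D)-\eta^2\Big(D+\frac{H^2}2\Big)\ \ge\ \frac\eta2 .
$$

As $1/p_k\le\sqrt T$, the procedure stops after polynomially many steps. Each $\psi$ can be taken from a basic solution, and $\eta$ is fixed, so the encoding lengths remain polynomial. ∎

**Proof of Lemma 5.** Condition on the history before epoch $k$. The scheme $\phi^k$ is positive, and $X_k[\sigma]$ is binomial with parameters $n_k$ and $q=x_{\phi^k}[\sigma]\mu^\star[\sigma]$. By Bernstein's inequality,

$$
|X_k[\sigma]/n_k-q|\le\sqrt{2qL_k/n_k}+L_k/n_k
$$

except with probability $2e^{-L_k}$. The total failure probability over $\sigma$ and the completed epochs is at most $\sum_k\delta n_k/T\le\delta$.

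Truncating at $1$ does not increase the error, so

$$
|\hat\mu_{k+1}[\sigma]-\mu^\star[\sigma]|\le\sqrt{\frac{2\mu^\star[\sigma]L_k}{n_kx_{\phi^k}[\sigma]}}+\frac{L_k}{n_kx_{\phi^k}[\sigma]}.
$$

Multiply by $x_\psi[\sigma]$ and sum over $\sigma$. The second terms sum to $w_k(\psi)$. By Cauchy–Schwarz and (1), the first terms sum to at most $\sqrt{2w_k(\psi)}$. ∎

**Proof of Lemma 6.** By (II$_k$), $\Gamma_k\le3$, and (4), we have $w_k\le9\kappa_k/p_k\le\epsilon_k^2/100$ on $K_k$.

Take any $\psi\in\Phi$, and let $\lambda:=\epsilon_k/(\epsilon_k+g(\psi))$. By convexity, $\lambda\psi+(1-\lambda)\phi^\star\in\Phi_{\epsilon_k}\subseteq K_k$. Since $w_k$ is linear and nonnegative,

$$
w_k(\psi)\le\frac{\epsilon_k^2}{100\lambda}=\frac{\epsilon_k(\epsilon_k+g(\psi))}{100}.
$$

On $\mathcal E$, using $\epsilon_k\le1$, we obtain

$$
e(\psi,\hat\mu_{k+1})\le\Big(\frac{\sqrt2}{10}+\frac1{100}\Big)(\epsilon_k+g(\psi))\le\frac{\epsilon_k+g(\psi)}5 .
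$$

Lemma 2 and $\epsilon_k\le2\epsilon_{k+1}$ now give

$$
|g(\phi,\hat\mu_{k+1})-g(\phi)|\le\frac{4\epsilon_{k+1}+g(\phi)}5\qquad\text{for all }\phi\in\Phi.
$$

If $g(\phi)\le\epsilon_{k+1}$, then $\phi\in K_k$ by (I$_k$), and $g(\phi,\hat\mu_{k+1})\le2\epsilon_{k+1}$. Thus $\phi\in K_{k+1}$. Conversely, if $\phi\in K_{k+1}$, then $\frac45g(\phi)\le\frac{14}5\epsilon_{k+1}$, so $g(\phi)\le4\epsilon_{k+1}$. ∎

**Proof of Lemma 7.** Lemma 6 gives (I$_{k+1}$). In particular, $K_{k+1}$ contains the mixture of $\phi^\star$ and the uniform scheme with weight $\epsilon_{k+1}$ on the latter. This mixture is positive, so $\phi^{k+1}$ belongs to $K_{k+1}$ and satisfies (5).

*Step 1: the surplus decays slowly.* Let $\psi_k$ maximize $F$ on $K_k$. Then $g(\psi_k)\le4\epsilon_k\le8\epsilon_{k+1}$, so

$$
\tfrac18\psi_k+\tfrac78\phi^\star\in\Phi_{\epsilon_{k+1}}\subseteq K_{k+1}.
$$

Hence $s_{k+1}\ge s_k/8$. On $K_{k+1}$, it follows that

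$$
\Gamma_k-\Gamma_{k+1}=p_k-p_{k+1}+2(s_k-s_{k+1})\le p_{k+1}+14s_{k+1}\le14\,\Gamma_{k+1}.
$$

*Step 2: the estimation error.* Let $\psi\in K_{k+1}\subseteq K_k$. By (II$_k$) and $\beta_k\le p_k$, we have $w_k(\psi)\le3p_k\Gamma_k(\psi)/200^2$. Since $p_k\le\min\{1,\Gamma_k(\psi)\}$, the event $\mathcal E$ and Step 1 give

$$
e(\psi,\hat\mu_{k+1})\le\Big(\frac{\sqrt6}{200}+\frac3{200^2}\Big)\Gamma_k(\psi)\le\frac3{200}\cdot15\,\Gamma_{k+1}(\psi)\le\frac14\Gamma_{k+1}(\psi). \tag{6}
$$

*Step 3: the next scheme.* Write $\phi=\phi^{k+1}$ and $\Gamma=\Gamma_{k+1}$. Since $F(\psi)-F(\phi)=\Gamma(\phi)-\Gamma(\psi)$, inequality (6) yields

$$
F(\psi,\hat\mu_{k+1})-F(\phi,\hat\mu_{k+1})\ge\tfrac34\Gamma(\phi)-\tfrac54\Gamma(\psi).
$$

Substituting in (5), we get

$$
\tfrac34\Gamma(\phi)+\frac{p_{k+1}}{\kappa_{k+1}}w_{k+1}(\psi)\le2p_{k+1}+\tfrac54\Gamma(\psi)\qquad\text{for all }\psi\in K_{k+1}. \tag{7}
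$$

Both $\Gamma(\phi)$ and $\Gamma(\psi)$ are at least $p_{k+1}$. The second term on the left is therefore at most $\frac52\Gamma(\psi)$, which proves (II$_{k+1}$).

Finally, let $\psi$ maximize $F$ on $K_{k+1}$, so that $\Gamma(\psi)=p_{k+1}+s_{k+1}$. Then (7) gives $\Gamma(\phi)\le\frac{13}3p_{k+1}+\frac53s_{k+1}$, and

$$
F^\star-F(\phi)=\Gamma(\phi)-p_{k+1}-2s_{k+1}\le\tfrac{10}3p_{k+1}-\tfrac13s_{k+1}\le4p_{k+1}.\qquad∎
$$

**Proof of Theorem 2.** We work on $\mathcal E$.

*Induction.* Invariant (I$_{k_0}$) holds because $K_{k_0}=\Phi$ and $4\epsilon_{k_0}>1$. Since $\hat\mu_{k_0}=0$, condition (5) gives $w_{k_0}\le2\kappa_{k_0}$, which implies (II$_{k_0}$). Also, $F^\star-F(\phi^{k_0})\le1<4p_{k_0}$. By Lemmas 6 and 7, every epoch $k\ge k_0$ has $\phi^k\in K_k$ and

$$
F^\star-F(\phi^k)\le4p_k\le4p+4\beta_k,\qquad g(\phi^k)\le4\epsilon_k\le4\beta_k/\sqrt p .
$$

In earlier epochs $\beta_k>1$, so the bounds $4p+4\beta_k$ and $4\beta_k/\sqrt p$ hold trivially.

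*Per-round bounds.* If $n_k\le t<2n_k$ and $t\le T$, then $L_k\le2\log\frac{2DT}{t\delta}$. Thus $\kappa_k\le4\kappa(t)$ and $\beta_k\le400\sqrt{\kappa(t)}$.

*Cumulative bounds.* The function $\kappa$ is decreasing on $(0,T]$. Comparison with an integral and Cauchy–Schwarz give

$$
\sum_{t\in[T]}\sqrt{\kappa(t)}\le\sqrt D\,\Big(\int_0^T\frac{dt}{\sqrt t}\Big)^{1/2}\Big(\int_0^T\log\frac{2DT}{t\delta}\,\frac{dt}{\sqrt t}\Big)^{1/2}=2\sqrt{DT\Big(\log\frac{2D}\delta+2\Big)}.
$$

Since $2e^2<15$, the stated bounds follow. Lemma 4 gives the running time. ∎

### C.2 The lower bounds

**Proof of Theorem 3.** Let $m:=\lfloor(D-1)/3\rfloor$, so that $D/6\le m\le D$. Each tree below has $m$ chance nodes with outcomes in $\{0,1\}$, called *coins*. No coin lies below another. For $\gamma\in(0,1/4]$ and $\nu\in\{0,1\}^m$, prior $\nu$ gives coin $j$ the mean $\frac12+\gamma\nu_j$. All other probabilities are fixed. We write $\nu^j$ for $\nu$ with bit $j$ flipped.

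*Change of measure.* Fix an algorithm. Let $c_t$ be the probability that play under $\phi_t$ reaches a coin. It is a function of $\phi_t$ that does not depend on $\nu$. Let $C:=\sum_tc_t$.

Given $Q>0$, halt the interaction when the algorithm announces a $\phi_t$ with $\sum_{\tau\le t}c_\tau>Q$, before that round is played. The run is completed exactly when $C\le Q$. Let $P_\nu$ be the law of the resulting transcript.

Under $P_\nu$, the expected number of coin tosses is at most $Q$. The KL divergence between the two coin distributions is at most $16\gamma^2/3\le6\gamma^2$ in either direction. The chain rule (see Lattimore and Szepesvári, 2020, Chapter 15) therefore gives

$$
\frac1m\sum_{j=1}^m\mathrm{KL}(P_\nu\|P_{\nu^j})\le\frac{6\gamma^2Q}m. \tag{8}
$$

By data processing, any event $E$ with $P(E)\ge3/4$ satisfies

$$
\mathrm{KL}(P\|P')\ge\tfrac34\log\frac1{P'(E)}-\log2. \tag{9}
$$

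We will also use that $\frac34\log y-\log2\ge\frac14\log y$ for $y\ge4$.

*Parts (a) and (b).* The root is a decision node with actions $b,a_1,\dots,a_m$. Action $b$ ends play. Action $a_j$ leads to coin $j$, after which play ends. Thus $|S|=2m+1\le D$. Let $\chi$ be the utility that pays $\frac12+\frac\gamma2$ after $b$ and pays the coin's outcome after $a_j$. For a value of $Q$ chosen below, set

$$
\gamma:=\min\Big\{\frac14,\ \frac15\sqrt{\frac{m\log(1/\delta)}Q}\Big\}.
$$

The following statement is then false:

> (∗) The event $\{C\le Q\}$ has probability at least $1-\delta$ under prior $0$, and at most $\delta$ under every prior $0^j$.

Indeed, (∗) and (9) would make the left side of (8), at $\nu=0$, at least $\frac14\log(1/\delta)$. The right side is at most $\frac6{25}\log(1/\delta)$.

For (a), take $u\equiv0$, $f=\chi$ and $Q=T/2$. Every scheme is persuasive. Under prior $0$ we have $R_T=\gamma C/2$, and under $0^j$ we have $R_T\ge\gamma(T-C)/2$. A guarantee with $R<\gamma T/4$ would imply (∗). Hence $R\ge\gamma T/4$, which proves (a). In particular, $R>0$.

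For (b), take $u=\chi$ and $Q=\min\{R,T/2\}$. Let $f$ be $1$ after $b$ and $0$ elsewhere. Under prior $0$, always recommending $b$ is persuasive, so $R_T=C$ and $V_T=\gamma C/2$. Under $0^j$, the deviation that always plays $a_j$ shows that $V_T\ge\gamma(T-C)/2$. A guarantee with $V<\gamma T/4$ would again imply (∗). Hence $V\ge\gamma T/4$, which proves (b).

*Part (c): the instance.* Take $Q=R$ and

$$
\gamma:=\min\Big\{\frac1{4m},\ \frac15\sqrt{\frac{m\log(m/\delta)}R}\Big\}.
$$

The root draws a state $\theta\in\{0,\dots,m\}$. State $0$ has probability $1/2$, and each other state has probability $1/(2m)$. Without seeing $\theta$, the receiver chooses among $b,b',a_1,\dots,a_m$.

Actions $b$ and $b'$ end play. After $a_j$, coin $j$ is tossed if $\theta=0$, with outcome $\zeta_j$. In every state, a receiver who played $a_j$ then chooses a sign $s\in\{-1,1\}$, seeing neither the state nor the coin. The receiver's utilities are:

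| Play | $\theta=0$ | $\theta\ne0$ |
|---|---|---|
| $b$ | $1/2$ | $1/2$ |
| $b'$ | $0$ | $1$ |
| $(a_j,s)$ | $\frac12+s(\zeta_j-\frac12)$ | $\frac12-\frac s2\mathbf 1\{\theta=j\}$ |

The sender gets $1$ if $\theta=0$ and $b$ is played, and $0$ otherwise. Here $|S|=3m+1\le D$.

Let $q_\theta$ be the probability that a scheme recommends $b$ in state $\theta$. Replacing the recommendation $b$ by $(a_j,s)$ gains

$$
s\Big(\frac{\gamma\nu_jq_0}2-\frac{q_j}{4m}\Big). \tag{10}
$$

Consider the scheme with $q_0=1$ and $q_j=2m\gamma\nu_j\le1$, which otherwise recommends $b'$. All the gains (10) vanish. Replacing $b$ by $b'$ gains $-\frac14+\sum_{j\ge1}\frac{q_j}{4m}\le0$. Obeying $b'$ yields the maximum utility $1$. This scheme is therefore persuasive, and $F^\star=1/2$ for every $\nu$.

*Part (c): the played schemes reveal $\nu$.* Suppose that an algorithm attains $(R,V)$ with $R\le T/4$ and $V<\gamma T/8$. Let $Y_\theta$ be the sum of $q_\theta$ over the schemes played.

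On the event that the guarantee holds, we have $C\le(T-Y_0)/2=R_T\le R$. So the run is completed and $Y_0\ge T/2$. Summing (10) over the rounds, for both signs, gives

$$
\Big|\nu_j-\frac{Y_j}{2m\gamma Y_0}\Big|\le\frac{2V}{\gamma Y_0}<\frac12\qquad\text{for all }j.
$$

Let $\hat\nu$ be obtained by rounding these ratios, and let it be arbitrary if the run is halted or $Y_0=0$. Then $P_\nu(\hat\nu=\nu)\ge1-\delta$ for every $\nu$.

*Part (c): conclusion.* For each $\nu$, the events $\{\hat\nu=\nu^j\}$ are disjoint errors, so $\sum_jP_\nu(\hat\nu=\nu^j)\le\delta$. After the change of variable $\nu\mapsto\nu^j$, this shows that the average of $P_{\nu^j}(\hat\nu=\nu)$ over uniform $(\nu,j)$ is at most $\delta/m$.

Apply (9) to the event $\{\hat\nu=\nu\}$, average over $(\nu,j)$, and use Jensen's inequality. The average of $\mathrm{KL}(P_\nu\|P_{\nu^j})$ is then at least $\frac14\log(m/\delta)$. By (8), it is at most $\frac6{25}\log(m/\delta)$, a contradiction.

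Hence $V\ge\gamma T/8$. Since $D\le6m$ and $m/\delta\ge4$, we have $\log(m/\delta)=\Omega(\log(D/\delta))$, and (c) follows. ∎

**Proof of Corollary 1.** For the upper bound, apply Theorem 2 with $N=R/8$. When $C_0$ is large enough, its bound on $R_T$ is at most $R$.

For the lower bound, the assumptions give $R^2\ge DT\ell\ge DR\ell$, so $D\ell/R\le1$. Theorem 3(b) then gives $V\ge cT\sqrt{D\log(1/\delta)/R}$. This is always within a factor $O(\sqrt{\log D})$ of the upper bound. It matches the upper bound when $\delta\le1/D$, because then $\log(1/\delta)\ge\ell/2$. If instead $D^3\ell\le R\le T/4$, then $\sqrt{D\ell/R}\le1/D$, and Theorem 3(c) gives the matching bound. ∎
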